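# Subquadratic approximation schemes for minimising total average cycle stock subject to practical constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Myung and Moon studied the NP-hardness of minimising total average cycle stock when order frequencies come from a common set and their sum is limited. They noted that the problem differs from the knapsack problem because its objective is tied to its constraint. We ask whether this tie permits faster approximation. For $n$ items, $m$ frequencies and integer data, we give a deterministic $(1+\varepsilon)$-approximation in time $\tilde O(n+m+\varepsilon^{-11/6})$, ignoring factors polylogarithmic in $n$, $1/\varepsilon$ and the largest input number. To our knowledge, no published knapsack scheme attains this exponent. With $k$ distinct item weights, time $\tilde O(n+m+k^{5/2}\varepsilon^{-3/2})$ suffices. Conversely, an exponent $\alpha\ge1$ for five identical items would give an exponent arbitrarily close to $4\alpha/3$ for a decision version of $(\min,+)$-convolution with polynomially bounded entries.

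**KEYWORDS** Inventory; approximation scheme; knapsack problem; convolution

## 1. Introduction

Silver and Moon (1999) introduced a model in which every item receives a reorder interval from a common list, and cycle stock is minimised under a limit on the rate of replenishments. Hsieh (2001) and Billionnet (2003) treated it as a multiple-choice knapsack problem. We use the following notation:

- $n$ = number of items,
- $w_i$ = weight of item $i$, that is, half its demand value per unit time,
- $Y_1<\dots<Y_m$ = permitted order frequencies,
- $N$ = limit on total replenishments per unit time, with $N\ge nY_1$,
- $y_i$ = frequency chosen for item $i$.

The problem is

$$\text{(P1)}\qquad z^*=\min\Big\{\sum_{i=1}^n \frac{w_i}{y_i}\;:\;\sum_{i=1}^n y_i\le N,\quad y_i\in\{Y_1,\dots,Y_m\}\Big\}.$$

We call the two sums the *cost* and the *load*. All data are positive integers of size at most $\Gamma$, and $\tilde O$ hides powers of $\log(n\Gamma/\varepsilon)$. An approximation scheme must return a solution with cost at most $(1+\varepsilon)z^*$ and load at most $N$.

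Myung and Moon (2020) established NP-hardness even for identical items, solved the case of equally spaced frequencies, and gave a greedy algorithm for the linear relaxation. They observed that hardness is not inherited directly from the knapsack problem, since cost and load cannot be chosen independently. This suggests a question that appears not to have been asked: can the same dependence be exploited to approximate (P1) faster than knapsack methods allow?

Approximation schemes for the multiple-choice knapsack problem go back to Lawler (1979). The recent minimum-cost scheme of Bringmann, Fischer, and Nakos (2026) gives $\tilde O(nm+n\varepsilon^{-2})$ for (P1). For the ordinary knapsack problem, Chen, Lian, Mao, and Zhang (2024) and Mao (2024) obtained $\tilde O(n+\varepsilon^{-2})$. Alman and Vassilevska Williams (2026) then found a truly subquadratic algorithm for $(\min,+)$-convolution, and Chen et al. (2026) showed that improvements in the convolution exponent carry over to knapsack approximation. All published convolution exponents known to us exceed $1.9$.

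The first contribution of this paper is a pair of faster schemes for (P1). Their exponents of $1/\varepsilon$ are $3/2$ for a bounded number of distinct weights (Section 3) and $11/6<1.84$ for arbitrary weights (Section 4). Both are deterministic, use no fast convolution algorithm, and treat all values of $N$ in one run.

The second contribution explains the exponent $3/2$. Section 2 shows that, already for five identical items, it corresponds to quadratic time for convolution. We do not prove that either exponent is optimal.

## 2. Problem complexity

We start from the following convolution test (CT).

**CT INSTANCE:** Integer arrays $F_1,F_2$ of length $\ell$ and $F_3$ of length $2\ell$, indexed from zero, with entries of absolute value $\ell^{O(1)}$.

**QUESTION:** Are there $i,j$ with $F_1[i]+F_2[j]+F_3[i+j]\le0$?

The reduction stores the arrays in low-order digits, as Bringmann and Nakos (2021) do for subset sum. It enforces consistent choices through average-free sets, as in Abboud, Lewi, and Williams (2014). The additional difficulty is to cancel the curvature of $1/y$.

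**Theorem 1.** *Let $\alpha\ge1$. If (P1) with five identical items has an approximation scheme running in time $\tilde O((m+1/\varepsilon)^\alpha)$, then CT can be solved in time $O(\ell^{4\alpha/3+\gamma})$ for every $\gamma>0$.*

**Proof.** Fix an integer $h\ge6$, let $\ell$ be large, and put

$$b=\lceil \ell^{2/(3h)}\rceil,\quad \sigma=b^{-2},\quad \Delta=\sigma^2(20b)^{-h},\quad \tau=\Delta^2,\quad L=\frac1{b\Delta}.$$

*Addresses.* The sphere construction of Behrend (1946) gives a set $Z\subseteq\{0,\dots,b-1\}$ of size $b^{1-o(1)}$ in which $z_1+z_2+z_3+2z_4=5z_5$ holds only when all five numbers are equal. An *address* is a number $I=\Delta\sum_{j<h}z_j(20b)^j$ with all $z_j\in Z$. There are at least $b^{h-1}$ addresses, all in $[0,\sigma^2]$.

For five addresses that are not all equal, set $Q=|I_1+I_2+I_3+2I_4-5I_5|$. Let $j$ be the highest position at which their digits are not all equal. This position contributes a nonzero multiple of $\Delta(20b)^j$, and the lower positions contribute less than $\Delta(20b)^j/2$ in absolute value. Any two of the five addresses differ by at most $2b\Delta(20b)^j$. Hence

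$$Q\ge\Delta/2,\qquad |I_a-I_5|\le4bQ\quad(a=1,\dots,4).\tag{1}$$

*Cancelling the curvature.* We have $1/(1+u)=1-u+\phi(u)$, where $\phi(u)=u^2/(1+u)$ and $\phi'(u)=2u+O(u^2)$. Define

$$G(I,v)=3\phi(I)+\phi(5\sigma+2I+v)+\phi(2\sigma-5I-v),\qquad G_0=G(0,0).$$

For $0\le I\le\sigma^2$ and $|v|\le\sigma^2$,

$$\partial G/\partial v=6\sigma+O(\sigma^2),\qquad \partial G/\partial I=O(\sigma^2).$$

Thus $G(I,v)=G_0$ defines $v$ as a function of $I\in[0,\sigma^2]$ with derivative $O(\sigma)$. For each address, find by bisection a multiple $v_I$ of $\tau$ within $\tau$ of this solution. Distinct addresses differ by at least $\Delta\ge\tau/\sigma$, so

$$|v_I-v_{I'}|=O(\sigma|I-I'|),\qquad G(I,v_I)=G_0+O(\sigma\tau).\tag{2}$$

*The instance.* Cut $F_1$ and $F_2$ into blocks of length $L$, padding the arrays with large entries where necessary. Each pair of blocks, with the corresponding $2L$ entries of $F_3$, is a smaller CT instance. The answer is yes exactly when one of these has a witness. There are $\lceil\ell/L\rceil^2\le b^{h-1}$ of them, so each can be given its own address. Let $W$ bound all entries in absolute value.

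For the smaller instance $(f_1,f_2,f_3)$ at address $I$, permit the frequencies $1+u$ for the following values of $u$:

- one *upper* value, $5\sigma+2I+v_I$;
- one *lower* value, $2\sigma-5I-v_I$;
- the *data* values $I+\tau e$, where, for $0\le i,j<L$ and $0\le r<2L$,

$$e=-12L+i+\frac{f_1[i]}{12W},\qquad e=-3L+j+\frac{f_2[j]}{12W},\qquad\text{or}\qquad e=15L-r+\frac{f_3[r]}{12W}.$$

Take five items of weight 1 and $N=5+7\sigma$. Multiplying the frequencies and $N$ by $12W/\tau$ gives integers of size $\ell^{O(1)}$ and does not affect approximation ratios.

A feasible solution has slack $s=7\sigma-\sum u_a\ge0$. Its cost is $5-7\sigma+G_0+E$, where

$$E=s+\sum_{a=1}^5\phi(u_a)-G_0.$$

*Case 1: the solution does not have exactly one upper and one lower value.* If it has $n'$ upper and $n''$ lower values, then $\sum u_a=(5n'+2n'')\sigma+O(\sigma^2)$ and $5n'+2n''\ne7$. Feasibility gives $s\ge\sigma/2$. As $\phi\ge0$ and $G_0=O(\sigma^2)$, we obtain $E\ge\tau$.

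In the remaining cases, let $I_1,I_2,I_3$ be the addresses of the data values, and $I_4,I_5$ those of the upper and lower values.

*Case 2: the addresses are not all equal.* By (1), (2) and $L\tau=\Delta/b$, feasibility gives $s=Q+O(Q/b)$. Each $u_a$ is within $O(bQ)$ of the corresponding argument of $\phi$ in $G(I_5,v_{I_5})$, and $|\phi'|=O(\sigma)$ throughout. Therefore $\sum\phi(u_a)-G_0=O(Q/b)$, and $E\ge Q/2\ge\tau$.

*Case 3: all addresses equal $I$.* Now $s=-\tau(e_1+e_2+e_3)$. Taylor expansion at $I$, together with (2) and $L^2\tau^2=\sigma\tau$, gives

$$E=(1-\phi'(I))s+O(\sigma\tau).$$

The three array terms in $e_1+e_2+e_3$ total at most $1/4$ in absolute value. The remaining terms form an integer $M$. Three numbers chosen with repetition from $\{-12L,-3L,15L\}$ sum to a multiple of $9L$, which is zero only when one of each is chosen. The indices contribute less than $6L$ in absolute value. Hence $M=0$ exactly when each array is used once and $r=i+j$.

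If $M\ge1$, the solution is infeasible. If $M\le-1$, then $s\ge3\tau/4$ and $E\ge2\tau/3$. If $M=0$, the solution is feasible exactly when $(i,j)$ is a witness, and then $s\le\tau/4$ and $E\le\tau/3$.

A yes-instance therefore has a solution with $E\le\tau/3$ and cost below 6. In a no-instance, every feasible solution has $E\ge2\tau/3$. One call with $\varepsilon=\tau/20$ distinguishes the two. Since $m+1/\varepsilon=O(b^{2h+8})$, the total time is $\tilde O(\ell^{(4\alpha/3)(1+4/h)})$. Taking $h$ large proves the theorem. □

CT covers the problem MaxConv UpperBound of Cygan, Mucha, Węgrzycki, and Włodarczyk (2019). They show that a $T(\ell)$-time algorithm for that problem computes convolutions in time $\tilde O(\ell\,T(\sqrt\ell))$ (Theorem 7 of the arXiv version).

**Corollary 1.** *Under the hypothesis of Theorem 1, the $(\min,+)$-convolution of polynomially bounded integer sequences of length $\ell$ can be computed in time $O(\ell^{1+2\alpha/3+\gamma})$ for every $\gamma>0$.*

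In both statements, $\alpha=3/2$ corresponds to quadratic time. A near-linear scheme for five identical items would solve CT in time about $\ell^{4/3}$.

## 3. The case of few distinct weights

Since $1/\Gamma\le z^*\le n\Gamma$, we may try logarithmically many powers of two as the unit of cost and keep the best answer. We analyse the run in which $1/2<z^*\le1$. An additive error of $\tilde O(\varepsilon)$ suffices, because $\varepsilon$ can first be reduced by a polylogarithmic factor. We also take $1/\varepsilon$ to be a power of 8.

A *bundle* is a set of items required to share a frequency. A bundle of $\beta$ items with total weight $W$ has the *options* $(W/Y_j,\beta Y_j)$, which lie on a hyperbola in the cost–load plane. A *table* is a set of points $(c,y)$, each with pointers to an assignment of cost at most $c$ and load $y$. A point *dominates* a different point if it is no larger in either coordinate.

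The following algorithm adds a bundle to an arbitrary table $A$. It takes a unit $\delta$ and integers $X\ge S\ge1$. Costs in $A$ are at most $X\delta$, and $B$ denotes the options of cost at most $S\delta$. Direct dynamic programming would take time of order $XS$.

**Algorithm Insert**

**(Step 1)** Measure costs in units of $\delta$ and round them up to integers. Delete dominated points from $A$ and from $B$.

**(Step 2)** For each power of two $H$, consider the options with cost in $(H/2,H]$, if any. Let $b_0$ be the cheapest, and list $p+b_0$ for all $p\in A$. Temporarily rescale loads so that an option of unrounded cost $x$ has load $H^2/x$.

For each power of two $d$, let $B'$ consist of the options in this range whose cost exceeds that of $b_0$ by an amount in $[d,2d)$. If $B'$ is nonempty, cut $A$ into cost strips of width $d$. For each nonempty strip, let $A'$ consist of its points whose load is within $8d$ of its lowest load, and apply Step 3.

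**(Step 3)** At scale $g=d,d/2,\dots,1$, assign $(c,y)$ to the square $(\lfloor c/g\rfloor,\lfloor y/g\rfloor)$. A *candidate* is a pair $(u,v)$ of squares occupied by $A'$ and $B'$ respectively, and its *index* is $u+v$. Start with all candidates at scale $d$.

At each scale, delete a candidate if another has an index smaller by at least 2 in both coordinates. Subdivide the survivors to obtain the next candidates. At scale 1, each occupied square holds one point; list the surviving sums.

**(Step 4)** For each integer $c\le X+S$, output $(c,y)$, where $y$ is the least load of a listed sum of cost at most $c$, if one exists.

Bringmann and Cassis (2023) prune boxes recursively for convolutions of two near-convex sequences. Here the table is arbitrary and the options may have arbitrary gaps. The analysis instead counts coincident sums, in the spirit of Elekes, Nathanson, and Ruzsa (2000).

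**Lemma 1.** *Insert takes time $\tilde O(|A|+X\sqrt S)$. For every sum $(c,y)$ of an original point of $A$ and an original option in $B$, its output contains a point $(c',y')$ with $c\le c'\le c+2\delta$ and $y'\le y$, in the original units.*

**Proof.** For correctness, it suffices to show that every nondominated sum of rounded points is listed.

On $[H/2,H]$, the curve $H^2/x$ has slope between $-4$ and $-1$. An option $b\in B'$ therefore saves at most $8d$ in load relative to $b_0$, and costs at least $d$ more. If $p$ is excluded from $A'$ and $p_0$ is the lowest point of its strip, then $p_0+b_0$ dominates $p+b$.

In Step 3, every sum represented by $(u,v)$ lies in $g(u+v+[0,2)^2)$. A deleted candidate thus represents only dominated sums. This proves correctness.

For the running time, fix $A',B'$ and $g$, and put $L=H/g$. Let $r(e)$ count the ordered pairs of squares occupied by $B'$ with difference $e=(e_1,e_2)$. We claim that

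$$r(e)=O\big(L/(1+\|e\|_1)\big).\tag{3}$$

There are $O(L)$ such squares. By the slope bounds, $r(e)=0$ unless $|e_1|\le L$ and $|e_2|=O(1+|e_1|)$. By symmetry, we need only treat $4\le e_1\le L$.

Let $x<x'$ be unrounded costs of options in two squares with difference $e$. Then $x'-x$ is within $2g$ of $e_1g$, and the difference in load is within $g$ of $|e_2|g$. Dividing gives

$$\frac{H^2}{xx'}=\frac{|e_2|}{e_1}+O(1/e_1).$$

The left side lies in $[1,4]$, so $xx'$ is confined to an interval of length $O(H^2/e_1)$. The same is true of $x(x+e_1g)=xx'+O(gH)$. This function of $x$ has derivative at least $H$. Hence $x$ is confined to an interval of length $O(H/e_1)$, which accounts for $O(L/e_1)$ squares. This proves (3).

The $O(d/g)$ squares occupied by $A'$ form a monotone chain. Each therefore has at most two others at any given $\ell_1$-distance. By (3), the number of ordered pairs of candidates with equal indices is at most

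$$\sum_{u,u'}r(u-u')=O\big((d/g)L\log(2L)\big).$$

Each line of slope 1 contains at most two distinct surviving indices. All indices lie in a box of side $O(d/g)$, so only $O(d/g)$ distinct indices survive. The Cauchy–Schwarz inequality now bounds the number of surviving candidates by

$$O\big((d/g)\sqrt{L\log(2L)}\big)=\tilde O(d\sqrt S).$$

Each survivor has at most 16 successors, and the deletions can be made by sorting. There are $O(X/d)$ strips and logarithmically many values of each of $H,d,g$. Finally, the reduced set $B$ in Step 1 is found by $S$ binary searches in the frequency list. □

**Theorem 2.** *If the weights take $k$ distinct values, (P1) has a deterministic approximation scheme running in time $\tilde O(n+m+k^{5/2}\varepsilon^{-3/2})$.*

**Proof.** We use the support argument of Eisenbrand and Shmonin (2006). Consider only single-item options of cost at most 1, and round their costs up to multiples of $\varepsilon/n$. For each group of equal weights, consider the assignments with the same rounded total cost as in an optimal solution. Choose one of least load and, subject to that, with the fewest distinct frequencies.

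Suppose that it uses more than $s=\lceil\log_2((n+1)(n^2/\varepsilon+1))\rceil$ frequencies. Then two different subsets of them have the same size and the same rounded cost. After removing common elements, the subsets are disjoint and nonempty. One copy of either subset can be exchanged for the other, so minimality makes their loads equal. Repeating one exchange eliminates a frequency, a contradiction.

Thus some feasible solution of cost at most $z^*+\varepsilon$ uses at most $s$ frequencies in each group.

Partition each group by repeatedly removing a bundle of $\lceil r/s\rceil$ of its $r$ remaining items. At every stage, some frequency has at least that many unassigned copies in the solution just found. That solution can therefore be realised by these bundles. Their total number is $D=\tilde O(k)$.

Starting from $\{(0,0)\}$, insert the bundles with $\delta=\varepsilon/D$, $S=2/\delta$ and $X=4/\delta$, discarding costs above 4. By Lemma 1, the final table contains a point with load at most $N$ and cost at most $z^*+3\varepsilon$. The insertions take time $\tilde O(D(D/\varepsilon)^{3/2})$. □

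## 4. Relaxation methods for arbitrary weights

With many distinct weights, repeated insertion is too slow. We combine tables along a binary tree, as in Chan (2018), and relax each table to its convex hull within narrow cost intervals. Convex pieces are also used in the knapsack scheme of Mao (2024). The tree can be balanced in advance because some optimal solution $y^*$ gives nondecreasing frequencies to items sorted by weight. This follows by exchanging frequencies and was noted by Silver and Moon (1999).

### 4.1. Families of bundles

The next lemma uses the linear grouping of Fernandez de la Vega and Lueker (1981).

**Lemma 2.** *In time $\tilde O(n+1/\varepsilon)$, and independently of $N$, the items can be partitioned into $f=\tilde O(1)$ families. Each family is a sequence of $R$ bundles, possibly empty, for some power of two $R\le1/\varepsilon$. There is a feasible reference solution that respects the bundles and costs at most $z^*+4f\varepsilon$. Its bundle costs $c_0,\dots,c_{R-1}$ in each family satisfy*

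$$c_i\le4/R,\qquad \sum_i|c_{i+1}-c_i|\le12/R.\tag{4}$$

**Proof.** Divide the items into weight classes $[2^j,2^{j+1})$. Within a class, number them $1,2,\dots$ by nondecreasing weight. In $y^*$, each of the first $r$ items costs at least half as much as item $r$. Hence $w_r/y_r^*\le2/r$.

For each power of two $J$, the items numbered in $[J,2J)$, if any, form a family. Put $R=\min(J,1/\varepsilon)$ and cut the family into consecutive bundles of $J/R$ items, the last possibly smaller. Append empty bundles to make $R$ in all. Give each nonempty bundle the smallest frequency that $y^*$ assigns to its items. This does not increase the load.

Bundle weights are at most $\bar W=2w_JJ/R$, and reciprocal frequencies are nonincreasing and at most $\bar t=1/y_J^*$. Thus $c_i\le\bar W\bar t\le4/R$. The bundle weights first increase and then decrease, so their total variation is at most $2\bar W$. The total variation of the costs is therefore at most $3\bar W\bar t$, which proves (4).

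The cost changes only when $J>R=1/\varepsilon$. In that case, the increases telescope to at most $\bar W\bar t\le4\varepsilon$. □

### 4.2. Local relaxations

The tree has levels $q=1,2,4,\dots,1/\varepsilon$. Level $q$ has the nodes $(q,a)$ for $0\le a<q$, and the children of $(q,a)$ are $(2q,a)$ and $(2q,a+q)$. A *cell* is a cost interval $[j\varepsilon,(j+1)\varepsilon)$. All stored costs will be multiples of $\varepsilon^2$.

A table *covers* $(c,y)$ with error $e$ if it has two points, possibly equal, such that their costs differ by at most $2\varepsilon$ and the segment between them contains a point $(c',y')$ with

$$c\le c'\le c+e,\qquad y'\le y.$$

We use three operations at level $q$.

**Prune.** Put $\eta=q^{-1/2}$. In each nonempty cell, add the point formed by its largest cost and smallest load, and compute the lower convex hull. The *price* of a nonhorizontal hull edge is its cost increase divided by its load decrease. Prices are monotone along the hull and lie in $[\varepsilon^2/(n\Gamma),\varepsilon]$.

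Classify prices by powers of $1+\eta$, giving a horizontal edge its own class. Keep the vertices where the class changes. Also keep the first and last vertex in each subinterval of width $\eta\varepsilon$. This leaves a convex chain of $\tilde O(\sqrt q)$ points per cell, in time nearly linear in the input.

Wherever vertices are omitted, the replaced part has width at most $\eta\varepsilon$ and its prices agree within a factor $1+\eta$. At equal load, its chord costs at most $\eta^2\varepsilon$ more than the hull. Thus every input point is covered with error $\varepsilon/q$.

**Merge.** Given two pruned tables and some pairs of their cells, compute the lower hull of the sum of the two chains for each pair. This is done by merging their edges in order of slope, in time $\tilde O(\sqrt q)$ per pair. The resulting vertices cover every sum from these cell pairs with error zero.

**Sample.** Consider the options of one bundle with cost at most $4/q$. Divide them at cell boundaries and at frequencies that are powers of $1+\sqrt\varepsilon$. Keep the first and last option of each part, and round their costs up to multiples of $\varepsilon^2$. Binary search does this in time $\tilde O(1/(q\varepsilon)+\varepsilon^{-1/2})$.

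If $Y=\theta Y'+(1-\theta)Y''$ lies between the retained frequencies $Y'\le Y''$ of its part, then

$$\frac1Y\le\frac{\theta}{Y'}+\frac{1-\theta}{Y''}=\frac1Y\Big(1+\frac{(Y-Y')(Y''-Y)}{Y'Y''}\Big)\le\frac{1+\varepsilon}{Y}.$$

Each of these options is therefore covered with error $4\varepsilon/q+\varepsilon^2\le5\varepsilon/q$.

Rounding the $q$ relaxed points of a level separately could cost $2q\varepsilon$. A deterministic form of the pairing procedure of Srinivasan (2001) avoids this loss.

**Lemma 3.** *Suppose that each node at level $q$ is given a point on a segment of cost width at most $2\varepsilon$. The points can be moved to endpoints so that the total load does not increase and, for each node at level at most $q$, the total cost in its subtree changes by at most $2\varepsilon$.*

**Proof.** On a vertical segment, take the lower endpoint. Then process the tree upwards, leaving at most one unrounded point in each subtree. When two such points meet, slide them along their segments with their total cost fixed, in a direction that does not increase their total load. Stop when one reaches an endpoint. At the root, move any remaining point to an endpoint of least load.

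Just after a node is processed, the cost in its subtree is unchanged. At most one point of that subtree moves later, and it stays on its segment. □

### 4.3. The approximation scheme

Put $P=\varepsilon^{-1/3}$ and $K=C(f+\log_2(1/\varepsilon))$, where $C$ is a sufficiently large integer constant. A family of $R$ bundles is assigned to level

$$q(R)=\begin{cases}\max(1,R^2/P),&R\le P,\\ R,&R>P.\end{cases}$$

Its bundle $i$ is placed at node $(q(R),\,i\bmod q(R))$.

**Algorithm Tree**

For $q=1/\varepsilon,\dots,2,1$, perform the following steps at every node of level $q$. Skip empty bundles, and discard costs above $K/q$ after each operation.

**(Step 1)** At a leaf, start with $\{(0,0)\}$. Otherwise, Merge the children's tables, using only cell pairs at distance at most $K/\sqrt{qP}$. Prune the result.

**(Step 2)** If $q\le P$, Insert each bundle placed at the node. For a family of size $R$, use $\delta=\varepsilon/R$, $S=4/\varepsilon$ and $X=KR/(q\varepsilon)$. Prune the final table.

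**(Step 3)** If $q>P$, treat each bundle placed at the node in turn. Sample and Prune its options, Merge them with the current table using all cell pairs, and Prune the result.

Return the cheapest point at the root whose load is at most $N$.

**Theorem 3.** *For arbitrary weights, Tree gives a deterministic approximation scheme for (P1) running in time $\tilde O(n+m+\varepsilon^{-11/6})$.*

**Proof.** We first bound the costs in the reference solution of Lemma 2. A subtree rooted at level $q$ contains $R/q$ bundles from each family that it meets. By (4), its reference cost is at most $4f/q$.

A family placed strictly below level $q$ has $q(R)\ge2q$, which implies $R\ge\sqrt{qP}$. Its bundles in the subtree are even in number and alternate between the two children. Pairing consecutive ones and applying (4) shows that the children's reference costs differ by at most $12f/\sqrt{qP}$.

We now follow the reference solution through the algorithm, selecting one point in every current table. View each operation as a *round* performed at all nodes of a level together, and count all insertions of one family as a single round. There are $O(f+\log(1/\varepsilon))$ rounds in total.

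For a node at or above the current level, define its *account* as the cost of the currently selected points in its subtree, plus the reference costs of the untreated bundles there. Initially this is its reference cost. We show inductively that each round changes every account by $O(\varepsilon)$ and does not increase the overall load.

As long as this holds, all accounts remain within $O((f+\log(1/\varepsilon))\varepsilon)$ of their initial values. Since $\varepsilon\le1/q$ and $\varepsilon\le1/\sqrt{qP}$, the choice of $K$ has two consequences. No selected point is discarded for exceeding $K/q$, and the cells of the children's selected points are among the pairs used in Step 1.

In a Merge, Prune or Sample round at level $q$, the relevant sum, selected point or reference option at each node is covered with error at most $5\varepsilon/q$. Replace these by their covering points and apply Lemma 3. Each account changes by at most $7\varepsilon$, and the overall load does not increase.

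In an insertion round, Lemma 1 raises the cost by at most $2\varepsilon/R$ for each of the $R$ bundles and does not increase the load. This completes the induction. The root therefore contains a point with load at most $N$ and cost $z^*+\tilde O(\varepsilon)$.

It remains to bound the time. A family with $R\le P$ satisfies $R^2/q(R)\le P$. By Lemma 1, its insertions take time

$$\tilde O\Big(R\cdot\frac{R}{q(R)\varepsilon}\cdot\varepsilon^{-1/2}\Big)=\tilde O(P\varepsilon^{-3/2}).$$

A table at level $q$ has $\tilde O(1/(q\varepsilon))$ cells. In Step 1, each is paired with $\tilde O(1/(\varepsilon\sqrt{qP}))$ cells. The same bound holds in Step 3, because $q>P$ there. All merges at the level, with the subsequent pruning, take time

$$\tilde O\Big(q\cdot\frac1{q\varepsilon}\cdot\frac1{\varepsilon\sqrt{qP}}\cdot\sqrt q\Big)=\tilde O(\varepsilon^{-2}P^{-1/2}).$$

With $P=\varepsilon^{-1/3}$, both bounds equal $\tilde O(\varepsilon^{-11/6})$. Sampling takes $\tilde O(\varepsilon^{-3/2})$ in total. Sorting the input and recovering the solution from the pointers take $\tilde O(n+m+1/\varepsilon)$. □

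Neither scheme uses $N$ until it selects a point from its final tables. Keeping these tables for all trial units of cost gives the whole trade-off between stock and replenishments.

**Corollary 2.** *Within the time bound of Theorem 2 or Theorem 3, one can compute a list of policies, represented by pointers, that contains a $(1+\varepsilon)$-approximate solution for every $N\ge nY_1$.*

## 5. Conclusions

The dependence between objective and constraint noted by Myung and Moon (2020) has algorithmic value. The options of a bundle lie on a hyperbola, so few sums need to be examined when it is added to a table. Optimal frequencies follow the order of the weights, so balanced subproblems can be chosen in advance. For integer data, these facts give the exponent $11/6$ in general and $3/2$ for a bounded number of distinct weights.

Two gaps remain. Because convolution is now known to be subquadratic, Theorem 1 does not exclude exponents somewhat below $3/2$. We also do not know whether $3/2$ is attainable for arbitrary weights.

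## References

Abboud, A., Lewi, K., & Williams, R. (2014). Losing weight by gaining edges. *Proceedings of ESA 2014*.

Alman, J., & Vassilevska Williams, V. (2026). Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, *32*, 331–332.

Billionnet, A. (2003). Minimising total average cycle stock subject to practical constraints. *Journal of the Operational Research Society*, *54*, 362–370.

Bringmann, K., & Cassis, A. (2023). Faster 0-1-knapsack via near-convex min-plus-convolution. *Proceedings of ESA 2023*.

Bringmann, K., Fischer, N., & Nakos, V. (2026). Robustifying sparse matrix multiplication. arXiv:2607.01427.

Bringmann, K., & Nakos, V. (2021). A fine-grained perspective on approximating subset sum and partition. *Proceedings of SODA 2021*.

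Chan, T. M. (2018). Approximation schemes for 0-1 knapsack. *Proceedings of SOSA 2018*.

Chen, L., Lian, J., Mao, Y., & Zhang, G. (2024). A nearly quadratic-time FPTAS for knapsack. *Proceedings of STOC 2024*. arXiv:2308.07821.

Chen, L., Lian, J., Mao, Y., & Zhang, G. (2026). From convolution to knapsack approximation. arXiv:2611.22809.

Cygan, M., Mucha, M., Węgrzycki, K., & Włodarczyk, M. (2019). On problems equivalent to (min,+)-convolution. *ACM Transactions on Algorithms*, *15*(1). arXiv:1702.07669.

Eisenbrand, F., & Shmonin, G. (2006). Carathéodory bounds for integer cones. *Operations Research Letters*, *34*, 564–568.

Elekes, G., Nathanson, M. B., & Ruzsa, I. Z. (2000). Convexity and sumsets. *Journal of Number Theory*, *83*, 194–201.

Fernandez de la Vega, W., & Lueker, G. S. (1981). Bin packing can be solved within 1+ε in linear time. *Combinatorica*, *1*, 349–355.

Hsieh, Y.-C. (2001). Another heuristic for minimizing total average cycle stock subject to practical constraints. *Journal of the Operational Research Society*, *52*, 463–470.

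Lawler, E. L. (1979). Fast approximation algorithms for knapsack problems. *Mathematics of Operations Research*, *4*, 339–356.

Mao, X. (2024). (1−ε)-approximation of knapsack in nearly quadratic time. *Proceedings of STOC 2024*. arXiv:2308.07004.

Myung, Y.-S., & Moon, I. (2020). Complexity and relaxation methods for minimising total average cycle stock subject to practical constraints. *Journal of the Operational Research Society*, *71*, 1301–1305.

Rote, G. (1992). The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, *48*, 337–361.

Silver, E. A., & Moon, I. (1999). A fast heuristic for minimising total average cycle stock subject to practical constraints. *Journal of the Operational Research Society*, *50*, 789–796.

Srinivasan, A. (2001). Distributions on level-sets with applications to approximation algorithms. *Proceedings of FOCS 2001*.
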